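# Stabilization on the $n$-Sphere under Overlapping Constraints: A Sharp Rank Threshold and Order-Optimal Path Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe stabilization on the $n$-sphere when the unsafe regions may overlap. Each region is a superlevel set of a convex polynomial of a few linear forms, a class that contains conic constraints and attitude pointing constraints. The governing parameter is the overlap rank $k$, the largest rank of the linear forms of the constraints active at one feasible point. For $k\le n-1$, a static barrier feedback is safe and almost globally stabilizing, and a closed-form dynamic feedback makes the closed loop linear up to a change of coordinates and time. With one random initialization, the latter converges with probability one from every free state, using inputs of norm less than one. From states outside a barrier layer of arbitrarily small width, its expected path length is at most $2.6\sqrt{(n+1)/(n-k)}$ times the distance to the target, whatever the number and sizes of the constraints. For each $1\le k\le n-1$, this worst-case bound is optimal within a factor of $3.5$ among all safe paths. At $k=n$, no such bound exists, and deciding whether the target is reachable is PSPACE-hard when $n$ is part of the input.

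## I. Introduction

Pointing directions, thrust axes and unit quaternions are unit vectors, and they must often be steered around forbidden regions of the sphere. These regions usually come from unrelated sources, such as different bright objects, so nothing keeps them from overlapping.

In [3], pointing constraints are written as convex quadratic inequalities in the quaternion and enforced by a logarithmic barrier. In [4], disjoint conic constraints are mapped stereographically to the sphere worlds of [5]. Sawant and Tayebi [1] obtained almost global stabilization under disjoint conic constraints, and under star-shaped constraints with an additional separation condition. They extended their design to second-order systems in [2]. In Euclidean space, obstacles that overlap in a tree pattern are reduced to disjoint balls in [6], and obstacles are collapsed to points in [7]. Reference [8] admits disjoint, sufficiently curved obstacles such as tori, while [9] replaces intersecting obstacles by disjoint star-shaped hulls. Detour bounds for packings of balls are studied in [10].

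The guarantees in [1], [2], [4]–[9] rest on disjoint obstacles, either given or produced by preprocessing. They do not tell us how much overlap a feedback built directly from the individual constraints can tolerate, or how long the resulting maneuver must be.

In this paper, we answer both questions in terms of one integer, the overlap rank $k$. For conic constraints, $k$ is at most the largest number of constraint boundaries through a feasible point. Disjoint cones have $k=1$. The main contributions are the following.

1. *Stabilization under overlap:* If $k\le n-1$, a static barrier feedback is safe and almost globally stabilizing (Theorem 1).
2. *Exact linearization and uniform performance:* If $k\le n-1$, an explicit change of variables removes the constraints, up to a set of codimension at least two. The resulting randomly initialized controller converges with probability one from every free state. From states outside the barrier layer, its expected path length is at most $2.6\sqrt{(n+1)/(n-k)}$ times the initial distance (Theorem 2).
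3. *Moving constraints:* Safety and convergence with probability one extend to targets and constraints in smooth prescribed motion, provided that the rank condition and the clearance of the target hold with a uniform margin (Theorem 3). Constraints may merge and separate.
4. *Sharpness:* The length bound has the optimal order in both $n$ and $k$. At $k=n$, shortest paths can be arbitrarily long and reachability is PSPACE-hard (Theorem 4).

We also obtain an almost globally stabilizing feedback on $\mathrm{SO}(3)$ for several instruments whose forbidden sets of attitudes are pairwise disjoint.

Several of our tools come from optimization. The sign of the multiplier of the sphere constraint is used as in trust-region theory [11], and the rank count is in the spirit of [12]. Gradient maps of convex barriers are known to linearize flows on convex sets [13]. The use of a random parameter to miss a singular set goes back to [14]. Short paths on polyhedra are obtained from randomly perturbed paths of objective vectors in [15].

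Sections II and III give the preliminaries and the problem. Sections IV and V treat the static and the dynamic feedback. Section VI applies them to attitude control, and Section VII concludes. Proofs are in the Appendix.

## II. Notations and Preliminaries

Throughout, $n\ge2$, $N=n+1$ and $\mathbb S^n=\{x\in\mathbb R^N:\|x\|=1\}$. The matrix $P(x)=I-xx^\top$ projects onto the tangent space $T_x\mathbb S^n$. Matrices carry the spectral norm, and $\mathbb E$ denotes expectation. An equilibrium is *almost globally asymptotically stable* (AGAS) if it is stable and, outside a set of initial conditions of measure zero, solutions exist for all $t\ge0$ and converge to it.

We use three published results.

**Fact 1** ([16]). Let $W$ be a $C^2$ semialgebraic function on an open subset of $\mathbb R^N$. A solution of $\dot x=-\nabla W(x)$ that stays in a compact subset of the domain converges to a critical point.

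**Fact 2** ([17, Thm. III.7]). Let $p$ be a fixed point of a $C^1$ local diffeomorphism $\Phi$, and let $d$ be the number of eigenvalues of $D\Phi(p)$ of modulus at most one. Then $p$ has an open neighborhood such that all points whose forward iterates remain in it lie on one $C^1$ embedded disc of dimension $d$.

**Fact 3** ([18]). Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they are joined by a sequence of satisfying assignments in which one variable changes at each step.

## III. Problem Formulation

Consider the system

$$\dot x=P(x)u,\qquad x\in\mathbb S^n,\quad u\in\mathbb R^N,\tag{1}$$

with unsafe regions

$$\mathcal U_i=\{x\in\mathbb S^n:f_i(x)\ge0\},\qquad f_i(x)=\varphi_i(G_i^\top x),\quad i=1,\dots,m,\tag{2}$$

where $G_i\in\mathbb R^{N\times p_i}$ and $\varphi_i:\mathbb R^{p_i}\to\mathbb R$ is a convex polynomial. A *conic constraint* has $p_i=1$ and $f_i(x)=g_i^\top x-\cos\xi_i$, with $g_i\in\mathbb S^n$ and $\xi_i\in(0,\pi)$. The pointing constraints of Section VI have $p_i=2$.

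The free space and the feasible set are

$$\mathcal M=\{x\in\mathbb S^n:f_i(x)<0\ \forall i\},\qquad \mathcal M_0=\{x\in\mathbb S^n:f_i(x)\le0\ \forall i\}.$$

For $\epsilon\ge0$, let $E_\epsilon(x)$ be the span of the columns of all $G_i$ with $f_i(x)\ge-\epsilon$. The *overlap rank* is

$$k=\max_{x\in\mathcal M_0}\dim E_0(x).$$

**Assumption 1.** $k\le n-1$.

**Remark 1.** For conic constraints, Assumption 1 holds whenever no feasible point lies on $n$ boundaries. Intersections hidden inside other constraints do not count. On $\mathbb S^3$, cones may therefore overlap in pairs, and chains of them may form knots, links and cages. Connectedness of $\mathcal M$ is not assumed. It follows from Theorem 2. □

Given a target $x_d\in\mathcal M$, we seek a feedback that keeps $x(t)$ in $\mathcal M$, renders the target AGAS, and produces paths whose length is bounded independently of the number and geometry of the constraints.

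## IV. Constrained Stabilization by Static Feedback

The only design parameter is the width $\epsilon$ of the layer in which a constraint acts.

**Lemma 1.** There is $\bar\epsilon>0$ such that, for all $\epsilon\in(0,\bar\epsilon)$, one has $f_i(x_d)<-\epsilon$ for all $i$, and $\dim E_\epsilon(x)\le k$ for all $x\in\mathcal M_0$.

*Proof.* See Appendix A.

Fix such an $\epsilon$ and define

$$B(x)=\sum_{i=1}^m\beta(f_i(x)),\qquad \beta(p)=\frac{\max\{p+\epsilon,0\}^4}{-p},\quad p<0.\tag{3}$$

The function $\beta$ is $C^3$. It is convex and nondecreasing, being a product of two nonnegative functions with these properties. Hence $B$ is convex on the open convex set $\{x\in\mathbb R^N:f_i(x)<0\ \forall i\}$. It is nonnegative, vanishes near $x_d$, and has compact sublevel sets in $\mathcal M$. With $A(x)=\nabla^2B(x)\succeq0$, the chain rule gives

$$\nabla B(x)\in E_\epsilon(x),\qquad \operatorname{range}A(x)\subset E_\epsilon(x).\tag{4}$$

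Both controllers are based on the map

$$\Psi(x,\mu)=\nabla B(x)+\mu x,\qquad x\in\mathcal M,\ \mu\in\mathbb R.$$

**Lemma 2.** Let $y=\Psi(x,\mu)$ and $\bar y=\Psi(\bar x,\bar\mu)$. Then

$$(y-\bar y)^\top(x-\bar x)\ge\tfrac12(\mu+\bar\mu)\|x-\bar x\|^2.\tag{5}$$

If $\mu\ge0$, then

$$B(x)\le2\|y\|.\tag{6}$$

If $\mu\ge0$ and $\bar\mu=1$, then

$$\|(x-\bar x)-(y-\bar y)\|\le\|y-\bar y\|.\tag{7}$$

*Proof.* See Appendix B.

The static control law is

$$u=x_d-\nabla B(x).\tag{8}$$

For conic constraints it is a nonnegative combination of $x_d$ and the vectors $-g_i$, as in [1], except that several constraints may act at once.

**Theorem 1.** For the closed-loop system (1), (8) under Assumption 1:

1. The set $\mathcal M$ is forward invariant.
2. The target $x_d$ is AGAS over $\mathcal M$. The initial conditions that do not converge to $x_d$ lie in a countable union of $C^1$ submanifolds of dimension at most $k$.

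*Proof.* See Appendix C.

Solutions of (8) can linger near saddle points for arbitrarily long, and Theorem 1 does not bound their length. The next design comes with bounds on both time and length.

## V. Constrained Stabilization by Exact Linearization

We now regard $\mu>0$ as a controller state. Define

$$H(x,\mu)=\big(\mu I+P(x)A(x)P(x)\big)^{-1}P(x),\qquad \mathcal Z=\bigcup_{x\in\mathcal M}E_\epsilon(x).$$

Under Assumption 1, $\mathcal Z$ is a finite union of linear subspaces of $\mathbb R^N$ of codimension at least two.

**Lemma 3.** Under Assumption 1:

1. $\Psi$ is a $C^2$ diffeomorphism from $\mathcal M\times(0,\infty)$ onto an open set $\Omega\supset\mathbb R^N\setminus\mathcal Z$.
2. The differential of $\Psi^{-1}$ maps $v\in\mathbb R^N$ to $(Hv,\ x^\top v-x^\top AHv)$.
3. $H$ is symmetric and positive semidefinite, and

$$(n-k)\|H\|\le\operatorname{tr}H.\tag{9}$$

*Proof.* See Appendix D.

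In the coordinate $y=\Psi(x,\mu)$, what remains of the constraints is thus contained in $\mathcal Z$, which a generic curve misses. We assign linear dynamics to $y$ and add a decaying state $w\in\mathbb R^N$ that makes the curve generic:

$$u=\lambda Hv,\qquad \dot\mu=\lambda\,(x^\top v-x^\top AHv),\qquad \dot w=-2\lambda w,\tag{10}$$

where

$$v=x_d-\Psi(x,\mu)+w,\qquad \lambda=(1+\|Hv\|^2)^{-1/2}.\tag{11}$$

This law is time-invariant and $C^1$ on $\mathcal M\times(0,\infty)\times\mathbb R^N$. At a state $x$, it uses only the constraints with $f_i(x)>-\epsilon$.

### A. Safety and stability analysis

**Theorem 2.** For the closed-loop system (1), (10), (11) under Assumption 1, with initial condition $(x_0,\mu_0,w_0)$:

1. Along every solution, $\|u\|<1$ and $x(t)$ stays in a compact subset of $\mathcal M$.
2. The equilibrium $(x_d,1,0)$ is AGAS. For **every** $x_0\in\mathcal M$ and $\mu_0>0$, and for almost every $w_0$, the solution exists for all $t\ge0$ and converges to it.
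3. Let $\mu_0=1$ and $D=\|x_0-x_d+\nabla B(x_0)\|$, and draw $w_0$ uniformly from the ball of radius $D$ centered at the origin. Then the path length $L=\int_0^\infty\|\dot x\|\,dt$ satisfies

$$\mathbb E L\le2.6\sqrt{\frac{n+1}{n-k}}\;D,\tag{12}$$

and, with probability one,

$$\|x(t)-x_d\|\le4D\,e^{L-t}\qquad\text{for all }t\ge0.\tag{13}$$

*Proof.* See Appendix E.

**Remark 2.** If $f_i(x_0)\le-\epsilon$ for all $i$, then $D=\|x_0-x_d\|$. The constant in (12) does not depend on $\epsilon$, so this can be arranged for any given $x_0\in\mathcal M$ by reducing $\epsilon$. By (13), the expected time after which the error stays below $\delta<4D$ is at most the right-hand side of (12) plus $\ln(4D/\delta)$. □

**Remark 3.** For the exceptional values of $w_0$, the solution may end in finite time because $\mu\to0$. By Claim 1, $x$ then has a limit in $\mathcal M$, from which the controller can be restarted. □

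**Remark 4.** Consider the $2N$ cones $\pm x_j\ge\sqrt{2/N}$, for which $k\le N/2$. If $z$ is a standard Gaussian vector and $z/\|z\|\in\mathcal M$, then either $\|z\|^2>2N$ or all $|z_j|<2$. The free space is therefore an exponentially small fraction of the sphere. Nevertheless, (12) gives $\mathbb EL\le4D$ for all $N\ge14$. □

### B. Moving constraints

Let $f_i(x,t)=\varphi_i(G_i(t)^\top x,t)$, where $\varphi_i$ is convex in its first argument. Suppose that $\varphi_i$, $G_i$ and the target $x_d(t)\in\mathbb S^n$ are smooth and do not depend on the controller's initialization. Define $\mathcal M(t)$, $E_\epsilon(x,t)$, $B$, $\Psi$, $A$ and $H$ at each time as before. Replace (11) by

$$v=\dot x_d+x_d-\Psi+w-\partial_t\nabla B,\qquad\lambda=1.\tag{14}$$

This requires the current rates of the target and of the nearby constraints, but no prediction. The input is no longer bounded by one.

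**Theorem 3.** Suppose that $\epsilon>0$ is such that, for all $t\ge0$, $f_i(x_d(t),t)\le-\epsilon$ for all $i$ and $\dim E_\epsilon(x,t)\le n-1$ for all $x\in\mathcal M(t)$. Then, for every $x_0\in\mathcal M(0)$, every $\mu_0>0$ and almost every $w_0$, the solution of (1), (10), (14) exists for all $t\ge0$, satisfies $x(t)\in\mathcal M(t)$, and obeys

$$\|x(t)-x_d(t)\|\le2\big(\|\Psi(x_0,\mu_0,0)-x_d(0)\|+\|w_0\|\big)e^{-t}.$$

*Proof.* See Appendix F.

For example, the rank hypothesis holds for any $n-1$ cones, however they move through one another.

### C. Sharpness

The following limits concern the free space itself. They therefore apply to every controller, and to planners that know all the constraints.

**Theorem 4.**

1. For all $1\le k\le n-1$, there are $2(n+1)$ conic constraints of overlap rank $k$, and distinct points $x_0,x_d\in\mathcal M$, such that every curve in $\mathcal M_0$ from $x_0$ to $x_d$ has length at least
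$$0.75\sqrt{\frac{n+1}{n-k}}\;\|x_0-x_d\|.$$
2. For every $n\ge2$, conic constraints with $k=n$ can disconnect $\mathcal M$. Moreover, for every $\ell>0$ there are conic constraints with $k\le n$ and two points that can be joined in $\mathcal M$, but only by curves longer than $\ell$.
3. Let $n$ be part of the input. Given conic constraints $a_i^\top x\ge c_i$ with rational data, and two points of $\mathcal M$ specified by rational direction vectors, it is PSPACE-hard to decide whether the points can be joined in $\mathcal M$. This holds even for instances with $k\le n$.

*Proof.* See Appendix G.

Thus, for $1\le k\le n-1$, the worst-case ratio of the shortest safe path length to $\|x_0-x_d\|$ lies between $0.75$ and $2.6$ times $\sqrt{(n+1)/(n-k)}$. The local law (10) achieves this order in expectation.

## VI. Application to Constrained Attitude Stabilization

Let $x=(\eta,q)\in\mathbb S^3$ be a unit quaternion with rotation matrix $R(x)$. Its kinematics are

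$$\dot x=\tfrac12Q(x)\omega,\qquad Q(x)=\begin{bmatrix}-q^\top\\ \eta I+q^\times\end{bmatrix},$$

where $q^\times$ is the cross-product matrix. Since $QQ^\top=P$, the choice $\omega=2Q(x)^\top u$ yields (1), as in [1]. Theorems 1 and 2 therefore apply to forbidden balls of attitudes that overlap in pairs.

They also apply to pointing constraints. Let an instrument with body-fixed axis $b_i\in\mathbb S^2$ be required to stay more than $\xi_i\in(0,\pi)$ away from an inertial direction $a_i\in\mathbb S^2$. The unsafe region is

$$\mathcal U_i=\{x\in\mathbb S^3:a_i^\top R(x)b_i\ge\cos\xi_i\}.\tag{15}$$

A keep-in constraint has the same form, with $-a_i$ and $\pi-\xi_i$. The set (15) is a solid torus. It is neither conic nor star-shaped.

In terms of quaternion products, $a_i^\top R(x)b_i=\langle x,-a_ixb_i\rangle$. The map $x\mapsto-a_ixb_i$ is an orthogonal involution of $\mathbb R^4$. Its fixed unit vectors are the quaternions that rotate $b_i$ to $a_i$, and these form a great circle. If the columns of $G_i\in\mathbb R^{4\times2}$ are an orthonormal basis of the plane of this circle, then (15) has the form (2) with

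$$f_i(x)=2\|G_i^\top x\|^2-1-\cos\xi_i.$$

If the sets (15) are pairwise disjoint, then $k\le2=n-1$. By the triangle inequality, this is the case when

$$|\angle(a_i,a_j)-\angle(b_i,b_j)|>\xi_i+\xi_j\qquad\text{for all }i\ne j.$$

Theorem 2 then gives $\mathbb EL\le5.2D$ for any number of instruments and cones. A modification of (8) also removes the dependence on the sign of the quaternion.

**Corollary 1.** Suppose that the sets (15) are pairwise disjoint and $x_d\in\mathcal M$. Then

$$\omega=2Q(x)^\top\big((x^\top x_d)x_d-\nabla B(x)\big)\tag{16}$$

is a $C^2$ feedback on the free attitudes in $\mathrm{SO}(3)$. It keeps this set forward invariant and renders $R(x_d)$ AGAS over it.

*Proof.* See Appendix H.

## VII. Conclusion

For constraints of the form (2), disjointness can be replaced by the condition $k\le n-1$. Under this condition, a closed-form local feedback linearizes the problem, and its expected path length has the optimal worst-case order. One more unit of rank makes reachability PSPACE-hard. The condition does not cover crossing cone boundaries at feasible points of $\mathbb S^2$, general overlapping pointing constraints, or general star-shaped sets. We do not know whether a deterministic local controller can match (12).

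## Appendix

### A. Proof of Lemma 1

Let $J$ be a set of indices for which the columns of the $G_i$, $i\in J$, span a space of dimension greater than $k$. By the definition of $k$, the continuous function $\min_{i\in J}f_i$ is negative on the compact set $\mathcal M_0$. Hence it is at most $-\epsilon_J$ there, for some $\epsilon_J>0$. Take for $\bar\epsilon$ the smallest of the finitely many numbers $\epsilon_J$ and $-f_i(x_d)$. ∎

### B. Proof of Lemma 2

For unit vectors, $-x^\top(\bar x-x)=\frac12\|\bar x-x\|^2$. Since $B$ is convex and $\nabla B(x)=y-\mu x$,

$$B(\bar x)\ge B(x)+y^\top(\bar x-x)+\tfrac\mu2\|\bar x-x\|^2.$$

Adding the same inequality with the two points exchanged gives (5). Taking $\bar x=x_d$ and $\mu\ge0$ gives (6). If $\mu\ge0$ and $\bar\mu=1$, then (5) implies $\|x-\bar x\|^2-2(y-\bar y)^\top(x-\bar x)\le0$. Adding $\|y-\bar y\|^2$ to both sides gives (7). ∎

### C. Proof of Theorem 1

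The closed loop is the negative gradient flow on the sphere of $W(x)=1-x^\top x_d+B(x)$. The sublevel sets of $W$ in $\mathcal M$ are compact. Hence solutions exist for all $t\ge0$ and remain in $\mathcal M$. Fact 1, applied to the semialgebraic function $W(x/\|x\|)$, shows that each solution converges to an equilibrium.

At an equilibrium $x$, one has $u=\mu x$ for some $\mu\in\mathbb R$, that is,

$$\Psi(x,\mu)=x_d=\Psi(x_d,1).$$

The linearization of the closed loop on $T_x\mathbb S^n$ is the symmetric map

$$\zeta\mapsto-P(x)A(x)\zeta-\mu\zeta.$$

At $x_d$ it equals $-I$, so $x_d$ is asymptotically stable. If $x\ne x_d$, then (5) forces $\mu\le-1$. Consider the subspace

$$K(x)=\{\zeta\in T_x\mathbb S^n:\zeta\perp E_\epsilon(x)\},\qquad \dim K(x)\ge n-k.\tag{17}$$

By (4) and symmetry, $A(x)$ vanishes on $K(x)$. The linearization therefore has the eigenvalue $-\mu\ge1$ with multiplicity at least $n-k$.

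Equilibria need not be isolated, so we use the covering argument of [19]. Apply Fact 2 to the time-one map $\Phi$ at each undesired equilibrium. The resulting discs have dimension at most $k$. Countably many of the corresponding neighborhoods cover all undesired equilibria. A solution that does not converge to $x_d$ eventually remains in one of these neighborhoods. Its initial point thus lies in the preimage of one of countably many discs under some iterate of $\Phi$. Since $\Phi$ is a diffeomorphism onto its image, these preimages are submanifolds of dimension at most $k<n$. ∎

### D. Proof of Lemma 3

By (5), $\Psi$ is injective on $\mathcal M\times(0,\infty)$. Its differential maps $(\zeta,\alpha)\in T_x\mathbb S^n\times\mathbb R$ to $(A+\mu I)\zeta+\alpha x$. Equating this to $v$ and taking tangential and normal components gives the unique solution

$$\zeta=Hv,\qquad \alpha=x^\top v-x^\top AHv.$$

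Thus $\Psi$ is a diffeomorphism onto an open set $\Omega$, and Claim 2 holds.

Suppose that $y_j=\Psi(x_j,\mu_j)\to y\notin\mathcal Z$, with $\mu_j>0$. By (6), a subsequence of $x_j$ converges to some $x\in\mathcal M$. Along it, $\mu_j=x_j^\top(y_j-\nabla B(x_j))$ converges to some $\mu\ge0$, and $y=\Psi(x,\mu)$. If $\mu=0$, then $y=\nabla B(x)\in\mathcal Z$ by (4), which is excluded. Hence $y\in\Omega$.

It follows that $\Omega\setminus\mathcal Z$ is both open and closed in $\mathbb R^N\setminus\mathcal Z$. It is nonempty because $\mathcal Z$ has empty interior. The complement of finitely many subspaces of codimension at least two is connected, which proves Claim 1.

Finally, $P$ commutes with $PAP\succeq0$. Therefore $H$ is symmetric and positive semidefinite, with $\|H\|\le1/\mu$. On the subspace (17), $H$ is multiplication by $1/\mu$. Thus $\operatorname{tr}H\ge(n-k)/\mu$, and (9) follows. ∎

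### E. Proof of Theorem 2

*1) Proof of Claim 1.* The bound $\|u\|<1$ follows from (10) and (11). Let $y=\Psi(x,\mu)$. Since $u$ is tangent to the sphere, $\dot x=u$, and Lemma 3 gives $\dot y=\lambda v$. In the time $\tau=\int_0^t\lambda\,dt$,

$$\frac{dy}{d\tau}=x_d-y+w,\qquad\frac{dw}{d\tau}=-2w.\tag{18}$$

Put $s=e^{-\tau}$ and $e_0=\Psi(x_0,\mu_0)-x_d$. The solution of (18) is $w=s^2w_0$ and

$$y=\gamma(s):=x_d+se_0+s(1-s)w_0.\tag{19}$$

Hence $y$ is bounded, and (6) confines $x$ to a compact subset of $\mathcal M$.

*2) Proof of Claim 2.* Stability follows from (19), because $\Psi$ is a diffeomorphism and $\Psi(x_d,1)=x_d$.

Fix $x_0$ and $\mu_0$, and let $E$ be one of the subspaces forming $\mathcal Z$. If $\gamma(s)\in E$ for some $s\in(0,1)$, then $w_0$ lies in the image of the smooth map

$$(0,1)\times E\to\mathbb R^N,\qquad(s,z)\mapsto\frac{z-x_d-se_0}{s(1-s)}.$$

Its domain has dimension at most $k+1<N$, so its image has measure zero. Also, $\gamma(0)$ and $\gamma(1)$ lie in $\Omega$. Therefore $\gamma([0,1])\subset\Omega$ for almost every $w_0$.

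For such $w_0$, the curve $\big(\Psi^{-1}(\gamma(e^{-\tau})),e^{-2\tau}w_0\big)$ is defined for all $\tau\ge0$ and tends to $(x_d,1,0)$. Reparametrized by $t=\int_0^\tau\lambda^{-1}d\tau\ge\tau$, it is the solution of the closed loop for all $t\ge0$. The basin of attraction is open, and Fubini's theorem shows that its complement has measure zero.

*3) Proof of Claim 3.* Here $\|e_0\|=D$, and (5) gives

$$\|x_0-x_d\|\le D.\tag{20}$$

The case $D=0$ is trivial, so let $D>0$. Since $\lambda^{-1}\le1+\|Hv\|$ and $\int_0^\infty\|Hv\|\,d\tau=L$, we have $t\le\tau+L$. By (7) and (19),

$$\|x-x_d\|\le2\|y-x_d\|\le4De^{-\tau}.$$

This proves (13).

Let $X:\Omega\to\mathcal M$ be the first component of $\Psi^{-1}$. Its Jacobian is $H$. For almost every $w_0$, the path of the state is the $C^2$ curve $z(s)=X(\gamma(s))$, $s\in[0,1]$, with $z(0)=x_d$ and $z(1)=x_0$. Since $z'=H\gamma'$, Claim 3 of Lemma 3 gives

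$$\|z'\|^2\le\|H\|\,\gamma'^\top H\gamma'\le\frac{\operatorname{tr}H}{n-k}\,\gamma'^\top z'.$$

The Cauchy–Schwarz inequality in $(s,w_0)$ yields

$$(\mathbb EL)^2\le\frac1{n-k}\left(\int_0^1\mathbb E\operatorname{tr}H\,ds\right)\left(\mathbb E\int_0^1\gamma'^\top z'\,ds\right).\tag{21}$$

Both factors are controlled by a single estimate.

*Step 1: a correlation bound.* Fix $s\in(0,1)$, and set $r=s(1-s)$ and $F(w)=X(x_d+se_0+rw)$. If $s\le\frac12$, apply (7) with $\bar x=x_d$, for which

$$y-\bar y=r\Big(w+\frac{e_0}{1-s}\Big).$$

If $s>\frac12$, apply it with $\bar x=x_0$, for which

$$y-\bar y=r\Big(w-\frac{e_0}{s}\Big).$$

In both cases there are vectors $c_s$ and $a_s$, independent of $w$, such that

$$\|F(w)-c_s-rw\|\le r\|w+a_s\|,\qquad\|a_s\|\le2D.$$

Let $w$ be uniform either on the ball of radius $D$ or on its boundary sphere. Then $F(w)$ is defined almost surely, $\mathbb Ew=0$, and $\mathbb E\|w+a_s\|^2\le5D^2$. For both distributions, it follows that

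$$\mathbb E[w^\top F(w)]\le rD^2+rD\,\mathbb E\|w+a_s\|\le(1+\sqrt5)\,rD^2.\tag{22}$$

*Step 2: the first factor.* The map $F$ is bounded, and it is $C^1$ outside finitely many affine subspaces of codimension at least two. Almost every line parallel to a coordinate axis misses these subspaces, and $\partial_jF_j=rH_{jj}\ge0$. Integration along these lines and Tonelli's theorem show that the divergence theorem holds for $F$ on the ball. Since $\operatorname{div}F=r\operatorname{tr}H$,

$$r\,\mathbb E_{\rm ball}\operatorname{tr}H=\frac N{D^2}\,\mathbb E_{\rm sphere}[w^\top F(w)].$$

By (22), the first factor in (21) is at most $(1+\sqrt5)N$.

*Step 3: the second factor.* We have $\gamma'=e_0+(1-2s)w_0$. Integration by parts gives

$$\int_0^1\gamma'^\top z'\,ds=e_0^\top(x_0-x_d)-w_0^\top(x_0+x_d)+2\int_0^1w_0^\top z\,ds.$$

By (20), (22) and $\int_0^1s(1-s)\,ds=\frac16$, its expectation is at most

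$$D^2+\frac{1+\sqrt5}3D^2=\frac{4+\sqrt5}3D^2.$$

Substituting both bounds in (21), we obtain

$$(\mathbb EL)^2\le\frac{9+5\sqrt5}3\cdot\frac N{n-k}\,D^2.$$

Since $(9+5\sqrt5)/3<6.73<2.6^2$, this proves (12). ∎

### F. Proof of Theorem 3

Lemma 2 and the computation of the differential in Appendix D hold at each fixed time. Thus $y=\Psi(x,\mu,t)$ satisfies

$$\dot y=v+\partial_t\nabla B=\dot x_d+x_d-y+w.$$

With $e_0=\Psi(x_0,\mu_0,0)-x_d(0)$, it follows that

$$y(t)=x_d(t)+e^{-t}e_0+(e^{-t}-e^{-2t})w_0.\tag{23}$$

Let $G(t)$ be a matrix formed by a fixed selection of at most $n-1$ columns of the $G_i(t)$. If the right-hand side of (23) equals $G(t)c$ for some $t>0$ and some vector $c$, then $w_0$ is a smooth function of $(t,c)$, which has at most $n$ components. Such $w_0$ form a set of measure zero. Exclude these sets for all selections, including the empty one. Then the right-hand side of (23) lies outside $E_\epsilon(x,t)$ for all $t>0$ and all $x\in\mathcal M(t)$.

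Suppose that the maximal solution in the domain $\{x\in\mathcal M(t),\ \mu>0\}$ ends at $T<\infty$. By (6) and (23), $B(x(t),t)$ is bounded on $[0,T)$. Along some sequence $t_j\to T$, therefore, $x(t_j)\to\bar x\in\mathcal M(T)$ and $\mu(t_j)\to\bar\mu\ge0$. If $\bar\mu=0$, then $y(T)=\nabla B(\bar x,T)\in E_\epsilon(\bar x,T)$, which was excluded. So the solution accumulates at a point of the domain at time $T$, contradicting maximality. The error bound follows from (23) and (7) with $\bar x=x_d(t)$. ∎

### G. Proof of Theorem 4

*1) Proof of Claim 1.* Let $\rho=\sqrt{k+0.95}$, and take the cones $\pm x_j\ge1/\rho$, $j=1,\dots,N$. In the coordinates $p=\rho x$, the feasible set is the part of the sphere $\|p\|=\rho$ inside $[-1,1]^N$. At most $k$ coordinates of such a point equal $\pm1$, and this number is attained. Hence the overlap rank is $k$.

Take $x_d=-x_0=(1,\dots,1)/\sqrt N\in\mathcal M$, and define

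$$V(p)=\sum_{j=1}^N\int_0^{p_j}\sqrt{1-\theta^2}\,d\theta.$$

On the feasible set, $\|\nabla V\|^2=N-\rho^2=n-k+0.05\le1.05(n-k)$. By concavity, $\int_0^a\sqrt{1-\theta^2}\,d\theta\ge\pi a/4$ for $a\in[0,1]$. Thus

$$V(\rho x_d)-V(\rho x_0)\ge\tfrac\pi2\rho\sqrt N.$$

Every feasible curve from $x_0$ to $x_d$ therefore has length at least

$$\frac\pi2\sqrt{\frac N{1.05(n-k)}}>1.5\sqrt{\frac N{n-k}}.$$

Since $\|x_0-x_d\|=2$, Claim 1 follows.

*2) Proof of Claim 2.* Use the same cones with $k=n$. Then $\rho^2>N-1$, so no coordinate vanishes on $\mathcal M$. As $\mathcal M$ meets every orthant, it is disconnected.

Next, take a smooth simple arc $\Gamma\subset\mathbb S^n$ of length greater than $2\ell$. Choose an open tubular neighborhood $O$ so thin that every curve in $O$ joining the ends of $\Gamma$ is longer than $\ell$. Cover the compact set $\mathbb S^n\setminus O$ by the interiors of finitely many cones disjoint from $\Gamma$. Then $\Gamma\subset\mathcal M\subset O$, and this persists under small changes of the thresholds $\cos\xi_i$. The boundaries of $N$ cones with independent axes share a point only if their thresholds satisfy a nontrivial quadratic equation. Generic thresholds therefore give $k\le n$.

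*3) Proof of Claim 3.* We reduce from Fact 3. We may assume that each clause contains three distinct variables: a shorter clause $C$ can be replaced by $(C\vee z)\wedge(C\vee\neg z)$, with a new variable $z$, without affecting connectivity.

Let $N\ge3$ be the number of variables, and encode assignments as $\sigma\in\{\pm1\}^N$. A literal becomes a linear function $l(p)=\pm p_j$, which equals $1$ when the literal is true. Choose $\rho=a/2^{N+3}$, with $a$ a positive odd integer, such that

$$N-\tfrac32<\rho^2<N-1.$$

The admissible interval for $\rho$ is longer than $1/(4\sqrt N)>2^{-N-2}$, so $a$ exists and can be found in polynomial time. With $p=\rho x$, define $\mathcal M$ by

$$|p_j|<1\ \text{ for all }j,\qquad l_1(p)+l_2(p)+l_3(p)>-\tfrac65\ \text{ for each clause }l_1\vee l_2\vee l_3.$$

The corresponding unsafe regions are cones with rational data.

*The rank is at most $n=N-1$.* Otherwise, some $p$ with $\|p\|=\rho$ solves $N$ independent boundary equations. Their integer matrix has a determinant $\Delta\neq0$ with $\Delta^2\le3^N$, by Hadamard's inequality. By Cramer's rule, $5\Delta p$ is an integer vector, so $25\Delta^2\rho^2$ is an integer. This is impossible because $a$ is odd and $25\Delta^2<4^{N+3}$.

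*Connected assignments give connected points.* Let $\sigma,\sigma'$ be satisfying assignments that differ in at most one variable. Every point $q$ of the segment between them has $|q_j|\le1$, clause sums at least $-1$, and $\|q\|^2\ge N-1>\rho^2$. Hence $q/\|q\|\in\mathcal M$. In particular, $\sigma/\sqrt N$ and $\sigma'/\sqrt N$ belong to $\mathcal M$ and are joined in it.

*Connected points give connected assignments.* For $x\in\mathcal M$ and $p=\rho x$, let

$$S(x)=\{\sigma\in\{\pm1\}^N:\sigma_jp_j\ge0\ \forall j\}.$$

Suppose that some $\sigma\in S(x)$ violates a clause. The three numbers $l_i(p)$ of that clause are nonpositive, and their sum exceeds $-\frac65$. Their squares thus sum to less than $\frac{36}{25}$, and

$$N-\rho^2=\sum_j(1-p_j^2)>3-\tfrac{36}{25}>\tfrac32,$$

a contradiction. So $S(x)$ is a subcube of satisfying assignments, and it lies in one connected component of the set of satisfying assignments. Since $S(x')\subset S(x)$ for $x'$ near $x$, this component is locally constant on $\mathcal M$. Finally, $S(\sigma/\sqrt N)=\{\sigma\}$.

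Two satisfying assignments are therefore connected if and only if the corresponding points can be joined in $\mathcal M$. ∎

### H. Proof of Corollary 1

The function $B$ is even and $Q$ is linear in $x$. Hence (16) is even and defines a feedback on the free attitudes in $\mathrm{SO}(3)$. On $\mathbb S^3$, the closed loop is the negative gradient flow of

$$\tfrac12\big(1-(x^\top x_d)^2\big)+B(x).$$

As in Appendix C, solutions remain in $\mathcal M$ and converge to equilibria.

Let $x$ be an equilibrium and $c=x^\top x_d$. By symmetry, we may assume $c\ge0$. Then $\Psi(x,\mu)=cx_d=\Psi(x_d,c)$ for some $\mu\in\mathbb R$. The linearization on $T_x\mathbb S^3$ is symmetric, with quadratic form

$$(x_d^\top\zeta)^2-\zeta^\top A(x)\zeta-\mu\|\zeta\|^2.$$

This form is negative definite at $x=x_d$. If $x\ne x_d$, then (5) gives $\mu\le-c\le0$, and there are two cases.

- If $\mu<0$, the form is positive on the nonzero subspace (17).
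- If $\mu=0$, then $c=0$ and $\nabla B(x)=0$. Convexity gives $B(x)=0$, so $f_i(x)\le-\epsilon$ for all $i$ and $A(x)=0$. The form is then positive at the tangent vector $\zeta=x_d$.

Every equilibrium other than $\pm x_d$ thus has a positive eigenvalue. The covering argument of Appendix C shows that the solutions converging to these equilibria start in a set of measure zero. ∎

## References

[1] M. Sawant and A. Tayebi, "Constrained stabilization on the $n$-sphere with conic and star-shaped constraints," arXiv:2509.02487, 2025.

[2] M. Sawant and A. Tayebi, "Dynamic constrained stabilization on the $n$-sphere (extended version)," arXiv:2603.27382, 2026.

[3] U. Lee and M. Mesbahi, "Feedback control for spacecraft reorientation under attitude constraints via convex potentials," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 50, 2014.

[4] S. Berkane and D. V. Dimarogonas, "Constrained stabilization on the $n$-sphere," *Automatica*, vol. 125, 2021.

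[5] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

[6] E. Rimon and D. E. Koditschek, "Exact robot navigation using artificial potential functions," *IEEE Trans. Robot. Autom.*, vol. 8, 1992.

[7] S. G. Loizou, "The navigation transformation," *IEEE Trans. Robot.*, vol. 33, 2017.

[8] I. F. Filippidis and K. J. Kyriakopoulos, "Navigation functions for everywhere partially sufficiently curved worlds," in *Proc. IEEE ICRA*, 2012.

[9] A. Dahlin and Y. Karayiannidis, "Creating star worlds: Reshaping the robot workspace for online motion planning," arXiv:2205.09336, 2022.

[10] G. Fejes Tóth, "Shortest path avoiding balls," *Studia Sci. Math. Hungar.*, vol. 50, 2013.

[11] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, 1983.

[12] N. Boumal, V. Voroninski and A. S. Bandeira, "The non-convex Burer–Monteiro approach works on smooth semidefinite programs," in *Proc. NIPS*, 2016.

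[13] F. Alvarez, J. Bolte and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, 2004.

[14] S.-N. Chow, J. Mallet-Paret and J. A. Yorke, "Finding zeroes of maps: Homotopy methods that are constructive with probability one," *Math. Comp.*, vol. 32, 1978.

[15] D. Dadush and N. Hähnle, "On the shadow simplex method for curved polyhedra," *Discrete Comput. Geom.*, vol. 56, 2016.

[16] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[17] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[18] P. Gopalan, P. G. Kolaitis, E. Maneva and C. H. Papadimitriou, "The connectivity of Boolean satisfiability: Computational and structural dichotomies," *SIAM J. Comput.*, vol. 38, 2009.

[19] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," in *Proc. ITCS*, 2017.
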